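# Generic s-ID: Identifying and Estimating Causal Effects from a Sub-Population with Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come only from a selected sub-population, the s-ID criterion of Abouei, Mokhtarian and Kiyavash decides whether a causal effect is determined in every model compatible with the causal graph. A negative answer says only that one bad pair of models exists. We determine what happens at typical models when the variables are continuous, with no parametric assumptions and no external data. Every causal effect, in the sub-population or in the whole population, falls into one of three classes, which can be read from the DAG in linear time. In the first class, the effect is always identified. In the second, it is identified at typical models, although the exceptions are dense. In the third, it is typically unidentified. Here "typical" holds both in the sense of Baire category, at every order of smoothness, and almost surely under Gaussian spline priors. Effects in the second class fail the worst-case criteria, yet we show that they can be estimated at a polynomial rate for almost every model.

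## 1 Introduction

A causal effect $P_{\mathbf X}(\mathbf Y)$ is the distribution that outcomes $\mathbf Y$ would have if treatments $\mathbf X$ were set by intervention. If the causal graph is known and all its variables $\mathbf V$ are measured on a random sample, every such effect can be computed (Pearl 2009). Many samples are not random. They follow $P(\mathbf V\mid S=1)$, where the indicator $S$ records that a unit was selected.

**Identifiability under selection.** Bareinboim and Tian (2015) characterized the DAGs in which this distribution determines $P_{\mathbf X}(\mathbf Y)$. Abouei, Mokhtarian and Kiyavash (2024) did the same for the sub-population effect $P_{\mathbf X}(\mathbf Y\mid S=1)$, which is the s-ID problem. Both criteria are restrictive when selection occurs downstream of the treatment.

**Identifiability at the true model.** These criteria require identification in all models at once. An analyst needs it only at the model that produced the data. The counterexamples for s-ID are carefully matched models with Gaussian noise, and they leave open whether failure is the rule or the exception.

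For discrete variables, Evans and Didelez (2015) showed that it can be the exception: an independence that holds in the population may determine how the sample must be reweighted. For continuous variables, the weight is an unknown function and an independence is a nonlinear integral equation for it. Parameters can no longer be counted. We solve this problem for every DAG and every effect.

| Problem | Target | Required at |
|---|---|---|
| S-Recoverability | $P_{\mathbf X}(\mathbf Y)$ | every model |
| s-ID | $P_{\mathbf X}(\mathbf Y\mid S=1)$ | every model |
| **Generic s-ID** | either one, possibly conditioned on covariates | typical continuous models |

*Table 1: In each problem, the inputs are the causal graph and $P(\mathbf V\mid S=1)$.*

**A real-world example.** The prescribing intensity $C$ of a clinic affects a patient's dose $X$, which affects blood pressure $Y$. The annual cost $W$ depends on $C$ and $Y$. An insurer audits files with a probability that depends on cost in an unknown way, and only audited files are available:
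$$C\to X\to Y\to W\to S,\qquad C\to W .$$
Abouei, Mokhtarian and Kiyavash (2024, Figure 4) give this graph as one in which $P_X(Y\mid S=1)$ is not s-ID. Our results show that, typically, the audited files determine this effect and even the entire population distribution. If the edge $C\to Y$ is added, the effect is typically unidentified. The s-ID criterion gives the same answer for both graphs.

Our contributions are the following.

- We characterize the mechanisms that selected data typically determine (Theorem 1 and Corollary 1).
- We classify all causal effects as always identified, typically identified, or typically unidentified (Theorem 2), and we decide the class in linear time (Algorithm 1).
- We prove that typically identified effects can be estimated at a polynomial rate for almost every model (Theorem 3).

## 2 Preliminaries

Let $\mathcal G^s$ be a DAG over $\mathbf V\cup\{S\}$ in which $S$ has no children, and put $\mathbf A=Pa(S)$. All variables in $\mathbf V$ are observed and take values in $I=[0,1]$. The value of a vertex $v$ is $x_v$. Its family is $Fa(v)=Pa(v)\cup\{v\}$, and we set $Fa(S)=\mathbf A$. Every vertex is its own ancestor. The graph $\mathcal G^s-\mathbf X$ is obtained by deleting $\mathbf X$.

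We use two facts about d-separation.

- **(F1)** $\mathbf Z$ d-separates $\mathbf U$ from $\mathbf Y$ if and only if it separates them in the moral graph of the ancestors of $\mathbf U\cup\mathbf Y\cup\mathbf Z$ (Lauritzen et al. 1990).
- **(F2)** Every DAG carries a positive binary Bayesian network whose conditional independences are exactly its d-separations (Meek 1995).

A set is *residual* if it contains a countable intersection of dense open sets.

## 3 The Generic s-ID Problem

We first define the models and the problem. We then treat single mechanisms, general effects and estimation, and we end with the algorithm. The main text contains proof sketches. Full proofs are in Appendices B and C.

### 3.1 Modeling a Continuous Sub-Population

A *model* $M=(p_i)$ consists of a positive measurable conditional density $p_v(x_v\mid x_{Pa(v)})$ for each $v\in\mathbf V$ and a measurable selection probability $p_S(x_{\mathbf A})\in(0,1]$. The density of the sub-population is
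$$P^s\propto\prod_{i\in\mathbf V\cup\{S\}}p_i .$$

For $m\in\{0,1,\dots,\infty\}$, let $\mathcal M^m$ be the set of models whose factors are $C^m$ on the closed cube and have $p_S<1$. With the $C^m$ topology, this is a Baire space.

For finite $m$, we also use the logistic Gaussian prior associated with tensor-product smoothing splines (Leonard 1978; Wahba 1990). Let
$$\Gamma(a,a')=\sum_{j=0}^m\frac{(aa')^j}{j!^2}+\int_0^{a\wedge a'}\frac{(a-u)^m(a'-u)^m}{m!^2}\,du .$$
This is the covariance of $m$-fold integrated Brownian motion with standard normal initial values. Write $\Gamma^\otimes$ for its product over several coordinates. Take independent centered Gaussian fields $b_i$ on $I^{Fa(i)}$ with covariance $\Gamma^\otimes$, and set
$$p_v=\frac{e^{b_v}}{\int e^{b_v}\,dx_v},\qquad p_S=\frac{e^{b_S}}{1+e^{b_S}}. \tag{1}$$
We call the resulting law $\Pi_m$.

The reproducing kernel Hilbert space (RKHS) of $\Gamma$ is the Sobolev space with squared norm $\sum_{j\le m}f^{(j)}(0)^2+\int (f^{(m+1)})^2$ (Wahba 1990, Section 1.2). Hence the RKHS of $\Gamma^\otimes$ contains all polynomials, and $\Pi_m$ has full support in $\mathcal M^m$.

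### 3.2 Problem Formulation: Definition of Generic s-ID

An *effect* is a conditional density $\theta=P_{\mathbf X}(\mathbf Y\mid\mathbf Z)$, defined by truncated factorization. The sets $\mathbf X,\mathbf Y\subseteq\mathbf V$ and $\mathbf Z\subseteq\mathbf V\cup\{S\}$ are disjoint, and $S\in\mathbf Z$ means conditioning on $S=1$. Thus $\mathbf Z=\{S\}$ is the target of s-ID, and $\mathbf Z=\varnothing$ is that of S-Recoverability. Densities that agree almost everywhere are regarded as equal.

**Definition 1.** A *rival* of $M$ is a model with the same $P^s$. An effect is *identified at $M$* if every rival gives it the same value as $M$.

Rivals need not be smooth, bounded or close to $M$.

**Definition 2.** A property holds *typically* if it holds on a residual subset of $\mathcal M^m$ for every $m\le\infty$, and $\Pi_m$-almost surely for every $m<\infty$. An effect is *generically s-ID* if it is typically identified.

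### 3.3 Conditions for Generic Identifiability: Single Mechanisms

Rivals can be built along directed paths. Given a path $v_k\to\dots\to v_0\to S$ with $k\ge0$, put
$$v_{-1}=v_{k+1}=S,\qquad \mathbf T_j=Pa(v_{j-1})\cap Fa(v_j)\quad(0\le j\le k+1).$$
Suppose that positive continuous functions $h_j(x_{\mathbf T_j})$ satisfy
$$\int p_{v_j}h_j\,dx_{v_j}=h_{j+1}\qquad(0\le j\le k). \tag{2}$$
Keep all other factors, and define
$$q_{v_j}=p_{v_j}\frac{h_j}{h_{j+1}}\quad(0\le j\le k),\qquad q_S\propto p_S\frac{h_{k+1}}{h_0}. \tag{3}$$
This is a Doob transform. By (2) the new densities are normalized, and the product of the multipliers is constant, so (3) is a rival.

In general, (2) is a restriction, because its left side can depend on parents of $v_j$ outside $\mathbf T_{j+1}$. On the following paths it is not.

**Definition 3.** The path is *perfect* if $Pa(v_j)\subseteq Fa(v_{j+1})$ for $j<k$ and $Pa(v_k)\subseteq\mathbf A$. The *blind set* $\mathbf B\subseteq\mathbf V$ consists of the vertices that lie on a perfect path.

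On a perfect path, we can choose $h_0$ freely and define the other $h_j$ by (2). We will show that, typically, no mechanism outside these paths can change. The condition we need is the following.

For $t\in\mathbf V\setminus\mathbf A$ with at least one child, let $\mathcal K_t$ be the set of tuples $\pi=(\pi_u)_{u\in Ch(t)}$, where $\pi_u$ is a positive continuous conditional density of $x_u$ given $x_{Pa(u)\setminus t}$. Fixing $x_t=\tau$ in a continuous model gives a curve $\tau\mapsto p^\tau$ in $\mathcal K_t$. A *polynomial functional* on $\mathcal K_t$ is a finite sum of terms
$$\int\pi_{u_1}(z_1)\cdots\pi_{u_d}(z_d)\,d\mu(z_1,\dots,z_d),$$
where $d\ge0$ and $\mu$ is a finite signed measure.

**Definition 4.** A model in $\mathcal M^0$ is *rich* if, for each such $t$, every polynomial functional that vanishes on the curve vanishes on all of $\mathcal K_t$.

In degree one, this is a completeness condition of the kind used for instrumental variables. Higher degrees are needed because independence constraints are nonlinear.

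**Theorem 1.**

1. *If $M$ is rich, every rival $(q_i)$ satisfies $q_v=p_v$ for all $v\in\mathbf V\setminus\mathbf B$.*
2. *Models are typically rich.*

*Sketch of proof.* A rival reweights the population by a function of $x_{\mathbf A}$. Suppose that $v$ has a parent $t\notin\mathbf A$ and that no changed mechanism upstream of $v$ involves all its parents. The weight then satisfies a polynomial equation for every value of $x_t$, and the coefficients do not depend on $x_t$. Richness lets us differentiate this equation with respect to $p_v$, which gives $q_v=p_v$. A graph argument then confines all changes to $\mathbf B$. For part 2, we use finite-dimensional approximation in the category statement and quadratic covariation in the probability statement. ∎

### 3.4 Conditions for Generic Identifiability: General Effects

Fix $\theta=P_{\mathbf X}(\mathbf Y\mid\mathbf Z)$. Consider the ancestors of $\mathbf Y\cup\mathbf Z$ in $\mathcal G^s-\mathbf X$, and link two of them if their families share a variable outside $\mathbf X\cup\mathbf Z$. Let $\mathbf D$ be the union of the connected components that meet $\mathbf Y$.

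Any variable outside $\mathbf X\cup\mathbf Z$ in the family of a member of $\mathbf D$ is itself in $\mathbf D$. Hence, as a function of $x_{\mathbf Y}$,
$$\theta\propto\int\prod_{i\in\mathbf D}p_i\;dx_{\mathbf D\setminus(\mathbf Y\cup\mathbf Z)}. \tag{4}$$

**Definition 5.** A set $\mathbf K$ *leaks* if there are $i,o\in\mathbf K\cup\{S\}$ with
$$i\in\mathbf D,\qquad o\notin\mathbf D,\qquad Fa(i)\cap Fa(o)\not\subseteq\mathbf X\cup\mathbf Z .$$

Since $\mathbf B\subseteq Anc(S)$, exactly one of the following cases applies.

**Theorem 2.**

- **(a)** *If $Anc(S)$ does not leak, $\theta$ is identified at every model.*
- **(b)** *If $Anc(S)$ leaks and $\mathbf B$ does not, $\theta$ is identified at every rich model. The models at which it is unidentified are nevertheless dense in every $\mathcal M^m$.*
- **(c)** *If $\mathbf B$ leaks, $\theta$ is unidentified on a dense open subset of every $\mathcal M^m$, and almost surely under every $\Pi_m$.*

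*In particular, $\theta$ is generically s-ID if and only if $\mathbf B$ does not leak.*

*Sketch of proof.* Without a leak, a rival multiplies the integrand of (4) by a function of $x_{\mathbf X\cup\mathbf Z}$, which cancels. A leak gives a path that crosses the boundary of $\mathbf D$. Using orthogonal polynomials, we perturb any model so that (2) has a solution on this path and (3) changes $\theta$. If the path is perfect, the same transform is defined at all models. The change in $\theta$ is then a nonzero analytic function of the model. ∎

**Remark 1.** For $\mathbf Z=\{S\}$, class (a) consists exactly of the s-ID effects. Indeed, effects in (b) and (c) are not s-ID, and the proof of (a) works for arbitrary state spaces.

**Corollary 1.** *The mechanism $p_v$ is typically identified if and only if $v\notin\mathbf B$. The population distribution is typically identified if and only if $\mathbf B=\varnothing$.*

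**Corollary 2.** *Suppose that $S$ has a single parent $W$. If some vertex of $Anc(W)$ has two non-adjacent parents, every effect is generically s-ID. Otherwise, class (b) is empty.*

So when selection depends on one variable, a single unshielded collider anywhere upstream typically suffices to remove the bias.

### 3.5 Estimation

The dense exceptions in class (b) might suggest that these effects cannot be learned from finite samples. They rule out uniform guarantees, but they do not rule out polynomial rates.

**Theorem 3.** *Suppose that $\mathbf B$ does not leak. There is an estimator $\hat\theta_n$, based on $n$ independent samples from $P^s$, with the following property. For every finite $m$, there is $\gamma=\gamma(m,|\mathbf V|)>0$ such that, for $\Pi_m$-almost every model,*
$$\|\hat\theta_n-\theta\|_\infty=O(n^{-\gamma})\quad\text{almost surely.}$$
*In classes (b) and (c), no estimator is uniformly consistent on any nonempty open subset of $\mathcal M^m$.*

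*Sketch of proof.* The covariation argument is quantitative. If an equation holds up to $\varepsilon$ along the curve $p^\tau$, its derivatives vanish up to a power of $\varepsilon$. This gives a Hölder bound for $\theta$ in terms of $P^s$, which we apply to a minimum-distance estimator. ∎

The estimator does not need to know $m$. We make no claim that it is computationally efficient, and the exponent given by the proof is very small.

### 3.6 A Sound and Complete Algorithm for Generic s-ID

**Algorithm 1.** Input: $\mathcal G^s,\mathbf X,\mathbf Y,\mathbf Z$.

1. Fix a topological order. For each $v\in\mathbf V$ whose last parent $u$ satisfies $Pa(v)\subseteq Fa(u)$, set $\mathrm{up}(v)=u$.
2. In this order, mark $v$ if $Pa(v)\subseteq\mathbf A$ or if $\mathrm{up}(v)$ is defined and marked.
3. Let $\mathbf B$ be the marked vertices of $\mathbf A$. In reverse order, whenever $v\in\mathbf B$ and $\mathrm{up}(v)$ is marked, add $\mathrm{up}(v)$ to $\mathbf B$.
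4. Compute $\mathbf D$ and $Anc(S)$.
5. Return (a) if $Anc(S)$ does not leak, (c) if $\mathbf B$ leaks, and (b) otherwise.

**Corollary 3.** *Algorithm 1 returns the class of $\theta$ in time linear in the size of $\mathcal G^s$.*

## 4 Related Work

### Identification in Every Model

Bareinboim, Tian and Pearl (2014) and Bareinboim and Tian (2015) studied recovery of population quantities from selected data. The s-ID criterion was followed by a sound algorithm for graphs with latent variables (Abouei, Mokhtarian, Kiyavash and Grossglauser 2024). Chen and Mooij (2026) give complete identification from ancestral graphs under selection. These works require identification throughout a model class, so they do not separate (b) from (c).

### Identification from Distributional Structure

The idea of undoing selection by restoring a population independence is due to Evans and Didelez (2015), whose work on discrete models is the closest to ours. Armen and Evans (2018) study the constraints that selected distributions satisfy.

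For continuous data, Zhang et al. (2016) use functional restrictions such as additive noise, and Qiu et al. (2026) restrict the class of distributions. D'Haultfœuille (2010) corrects for selection using a complete instrument whose population distribution is available. Our setting has no population data and no restriction on functional form.

### Typical Models

Andrews (2017) showed that completeness is generic in a suitable sense, while Canay, Santos and Shaikh (2013) showed that incomplete distributions are dense. Class (b) shows the same contrast for a nonlinear problem. Richness is related to symmetric completeness (Mandelbaum and Rüschendorf 1987). Boeken, Forré and Mooij (2024) use topological typicality to study faithfulness. Our Gaussian argument adapts the higher-order quadratic variations of Istas and Lang (1997).

## 5 Conclusion and Future Work

For continuous variables, failure of the s-ID criterion covers two different situations. In one, the effect is typically unidentified. In the other, it is typically identified and can be estimated at a polynomial rate. Perfect paths decide which situation holds.

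Our results assume a known DAG, no latent variables, and a true model with positive continuous densities on a cube. Natural next steps are to mix discrete and continuous variables, to find the optimal rate in Theorem 3, and to attain it efficiently.

# Appendix

## A Additional Example

Add the patient's age $U$ to the audit example, with edges $U\to Y$ and $U\to S$. The path $U\to S$ is perfect. No perfect path contains $W$, because its parents $C$ and $Y$ are non-adjacent and lie outside $\mathbf A$. Hence $\mathbf B=\{U\}$, and all three classes occur.

| Effect | $\mathbf D$ | Class |
|---|---|---|
| $P_C(Y\mid S=1)$ | $U,X,Y,W,S$ | (a) |
| $P_X(Y\mid S=1)$ | $U,C,Y,W,S$ | (b) |
| $P_X(Y\mid U)$ | $Y$ | (b) |
| $P_X(Y)$ | $U,Y$ | (c) |

## B Preliminary Lemmas

Call $\mathbf K\subseteq\mathbf V$ *admissible* if every $v\in\mathbf K$ satisfies both of the following.

- **(A1)** $v$ has a child in $\mathbf K\cup\{S\}$.
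- **(A2)** Either $Pa(v)\subseteq\mathbf A$, or $Pa(v)\subseteq Fa(u)$ for some parent $u\in\mathbf K$ of $v$.

**Lemma 1.** *$\mathbf B$ is the largest admissible set.*

*Proof.* The vertices of a perfect path form an admissible set, and unions of admissible sets are admissible. So $\mathbf B$ is admissible.

Conversely, let $\mathbf K$ be admissible and $v\in\mathbf K$. The parent $u$ in (A2) must be the last parent, so it is $\mathrm{up}(v)$. Following $\mathrm{up}$ from $v$, we reach a vertex whose parents lie in $\mathbf A$.

If $v\notin\mathbf A$, let $w$ be its first child in $\mathbf K$ in topological order. Then $Pa(w)\not\subseteq\mathbf A$, so $\mathrm{up}(w)\in\mathbf K$ and $v\in Fa(\mathrm{up}(w))$. If $\mathrm{up}(w)\neq v$, it would be an earlier child of $v$ in $\mathbf K$. Hence $\mathrm{up}(w)=v$. Repeating this step, we reach $\mathbf A$. The two parts form a perfect path through $v$. ∎

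For a path as in Section 3.3, call an index $j\in\{0,\dots,k+1\}$ a *crossing* if exactly one of $v_{j-1},v_j$ lies in $\mathbf D$ and $\mathbf T_j\not\subseteq\mathbf X\cup\mathbf Z$.

**Lemma 2.** *If $Anc(S)$ leaks, some directed path to $S$ has a crossing. If $\mathbf B$ leaks, some perfect path has one.*

*Proof.* Let $t\in Fa(i)\cap Fa(o)$, with $t\notin\mathbf X\cup\mathbf Z$, witness the leak. Then $t\in\mathbf D$, so $t\ne o$ and $t$ is a parent of $o$. For the first claim, extend the edge $t\to o$ to a directed path to $S$.

For the second claim, suppose that no perfect path has a crossing. Let $v\in\mathbf B$ be a child of $t$, and write $v=v_j$ on a perfect path. Then $t$ belongs to $\mathbf T_{j+1},\dots,\mathbf T_l$, where $l>j$ is the first index with $v_l\in\{t,S\}$. So $v$ is on the same side of $\mathbf D$ as $v_l$. Moreover, $v_l=t$ implies $t\in\mathbf B$, and $v_l=S$ implies $t\in\mathbf A$.

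If $t\in\mathbf B\cap\mathbf A$, take a perfect path through $t$ and replace the part after $t$ by the edge $t\to S$. This path is perfect and has $t\in\mathbf T_0$, so $t$ and $S$ are on the same side.

Thus all members of $\mathbf B\cup\{S\}$ whose families contain $t$ are on the same side of $\mathbf D$. This contradicts the leak. ∎

A *polynomial model* is a member of $\mathcal M^m$ whose factors are polynomials. Such models are dense: approximate each factor by a polynomial, and replace the approximation $f$ of $p_v$ by $f+1-\int f\,dx_v$. Let $\chi_d$ be the orthonormal Legendre polynomial of degree $d$ on $I$. Recall that $\chi_d(1)\neq0$.

Let $E_M$ denote expectation under the density on $I^{\mathbf D\setminus\mathbf Z}$ proportional to $\prod_{i\in\mathbf D}p_i$, with all coordinates in $\mathbf X\cup\mathbf Z$ set to $1$. By (4) and continuity, two continuous models with different values of $E_M\varphi(x_{\mathbf Y})$ have different effects $\theta$.

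**Lemma 3.** *Let $t\in\mathbf D\setminus\mathbf Z$. There is a polynomial $\varphi(x_{\mathbf Y})$ with the following property. Every nonempty open subset of $\mathcal M^m$ contains a polynomial model $M$ for which some polynomial $f(x_t)$ satisfies*
$$\int p_tf\,dx_t\equiv0\qquad\text{and}\qquad \operatorname{Cov}_M(f,\varphi)\ne0 .$$

*Proof.* Set the coordinates in $\mathbf X\cup\mathbf Z$ to $1$, and let $w$ be the values of the remaining parents of $t$. Define
$$J=\int\prod_{i\in\mathbf D}p_i,\qquad J_\varphi=\int\varphi\prod_{i\in\mathbf D}p_i,\qquad g(x_t,w)=\int(J\varphi-J_\varphi)\prod_{i\in\mathbf D\setminus t}p_i,$$
where the last integral leaves $x_t$ and $w$ free. The derivative of $J_\varphi/J$ in a direction $\dot p_t$ is $J^{-2}\int\dot p_t\,g$. Also, $\operatorname{Cov}_M(f,\varphi)=J^{-2}\int fp_tg$.

*Step 1: $g$ can depend on $x_t$.* Following Geiger, Verma and Pearl (1990), add a new root $t^*\to t$ to $\mathcal G^s-\mathbf X$. By (F1) and the definition of $\mathbf D$, the vertex $t^*$ is d-connected to $\mathbf Y$ given $\mathbf Z$. Apply (F2) and condition on each value of $t^*$. After relabeling values, we obtain two positive binary networks that differ only at $t$ and give different values of $P(\mathbf y\mid\mathbf Z=1)$ for some $\mathbf y$.

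Choose polynomials $\rho_0,\rho_1$ such that, for $c\in\{0,1\}$,
$$\rho_c(1)=c,\qquad\int\rho_c\,\psi=\psi(c)\quad\text{for all polynomials $\psi$ of degree at most }|\mathbf V|+1 .$$
They exist because these moments and evaluation at $1$ are linearly independent functionals. Extend the binary tables and the indicator of $\mathbf y$ multi-affinely, and call the latter extension $\varphi$. Put
$$p_v=\sum_c\rho_c(x_v)P(c\mid x_{Pa(v)}),\qquad p_S=P(S=1\mid x_{\mathbf A}).$$
The $p_v$ are normalized, although they may be signed. The integrals $J$ and $J_\varphi$ equal the corresponding sums in the binary network. Hence $J_\varphi/J$ is nonconstant on the segment between the two networks. At some point of the segment $\int\dot p_t\,g\ne0$, while $\int\dot p_t\,dx_t=0$. So $g$ depends on $x_t$ there.

The coefficients of $\partial g/\partial x_t$ are polynomials in the coefficients of the factors. For every large degree bound, they are therefore not all identically zero on the affine space of normalized factors. It follows that $g$ depends on $x_t$ for a dense set of polynomial models.

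*Step 2: construction of $f$.* Take such a model. Let $a\ge1$ be the degree of $g$ in $x_t$, and let $g_a(w)$ be its leading coefficient. For large $d$ and small $\varepsilon>0$, put $f=\chi_d$ and add $\varepsilon\chi_{d-a}(x_t)g_a(w)$ to $p_t$.

By orthogonality, the normalization, $J$ and $J_\varphi$ are unchanged, and so is $g$. For the new $p_t$, we have $\int p_tf\,dx_t=0$ and
$$\int fp_tg=\varepsilon\int g_a^2\,dw\int x^a\chi_{d-a}\chi_d\,dx\ne0 .\qquad∎$$

**Lemma 4.** *Suppose that a path has a crossing. Every nonempty open subset of $\mathcal M^m$ contains a polynomial model $M$ and a rival $M'$, given by (2) and (3) on this path, such that $E_{M'}\varphi\ne E_M\varphi$ for some polynomial $\varphi(x_{\mathbf Y})$.*

*Proof.* Under (3), the logarithm of $\prod_{i\in\mathbf D}p_i$ changes by a constant plus
$$\sum_{j=0}^{k+1}\big(\mathbb 1[v_j\in\mathbf D]-\mathbb 1[v_{j-1}\in\mathbf D]\big)\log h_j . \tag{5}$$

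Let $l$ be the first crossing. Choose $t\in\mathbf T_l\setminus(\mathbf X\cup\mathbf Z)$, taking $t=v_l$ if possible. Then $t\in\mathbf D$. Take the model, $f$ and $\varphi$ from Lemma 3. Let $\chi$ be an orthonormal Legendre polynomial of higher degree than all its factors. Define
$$e_j=\begin{cases}\chi(x_{v_j})& j<l,\\ f(x_t)& j=l\text{ and }v_l\in\{t,S\},\\ \chi(x_{v_l})f(x_t)& j=l\text{ and }v_l\notin\{t,S\},\\ 0& j>l.\end{cases}$$
Each $e_j$ is a function of $x_{\mathbf T_j}$. In the third case, $v_l\in\mathbf X\cup\mathbf Z$ by the choice of $t$.

Put $h_j=1+\varepsilon^{j+1}e_j$. Obtain $M$ by adding $\varepsilon\chi(x_{v_j})e_{j+1}$ to $p_{v_j}$ for each $j<l$. For these $j$,
$$\int(p_{v_j}+\varepsilon\chi e_{j+1})(1+\varepsilon^{j+1}\chi)\,dx_{v_j}=1+\varepsilon^{j+2}e_{j+1}=h_{j+1}.$$
For $l\le j\le k$, both sides of (2) equal $1$. So (2) holds. Define $M'$ by (3), with proportionality constant $1$. As $\varepsilon\to0$, both $M$ and $M'$ converge in $C^\infty$ to the model from Lemma 3.

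Now set the coordinates in $\mathbf X\cup\mathbf Z$ to $1$. The terms of (5) with $j\ne l$ become constant. The remaining term is $\pm\log(1+c\,\varepsilon^{l+1}f)$, where $c\in\{1,\chi(1)\}$. Therefore
$$E_{M'}\varphi-E_M\varphi=\pm c\,\varepsilon^{l+1}\big(\operatorname{Cov}(f,\varphi)+O(\varepsilon)\big),$$
where the covariance is that of Lemma 3. This is nonzero for small $\varepsilon>0$. ∎

For the last lemma, fix $m<\infty$ and a vertex $t\in\mathbf V\setminus\mathbf A$ with a child. Let
$$\mathcal E=\prod_{u\in Ch(t)}C\big(I^{Fa(u)\setminus t}\big),$$
with the supremum norm. Setting $x_t=\tau$ in the Gaussian fields gives a curve $b^\tau$ in $\mathcal E$. For $v\in Ch(t)$ and $\zeta\in I^{Fa(v)\setminus t}$, let $\kappa_{v,\zeta}\in\mathcal E$ have $v$-component $\Gamma^\otimes(\cdot,\zeta)$ and all other components zero.

**Lemma 5.** *Almost surely, there is $C<\infty$ with the following property. Let $\Psi:\mathcal E\to\mathbb R$ be smooth, with derivatives of orders $0,\dots,m+2$ bounded by $1$ on the smallest centered closed ball containing the curve. Then, for all $\tau,v,\zeta$,*
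$$|D\Psi(b^\tau)\kappa_{v,\zeta}|\le C\sup_{\tau'}|\Psi(b^{\tau'})|^{1/(8m+9)} .$$

The exceptional null set does not depend on $\Psi$. This is essential, because rivals may depend on the true model.

*Proof.* Put $\beta=9/20$. By Kolmogorov's continuity theorem, the curve is almost surely $C^m$ with a $\beta$-Hölder $m$-th derivative.

For $N=2^r$, divide $I$ into $N$ equal blocks, and each block into $N$ equal windows. Let $\Delta_j$ be the finite difference of order $m+1$ and step $h=N^{-2}/(m+1)$ across window $j$.

*Step 1: covariation.* Applied to integrated Brownian motion, $\Delta_j$ depends only on the Brownian increments in window $j$, and its variance is proportional to $h^{2m+1}$. So, for a constant $c_m$, the fields
$$\xi_{u,j}=c_mh^{-m-1/2}\Delta_jb_u$$
are independent over $(u,j)$ and have covariance $\Gamma^\otimes$. For a block, put
$$Q(z,\zeta)=N^{-1/2}\sum_{j\in\text{block}}\Big(\xi_{u,j}(z)\,\xi_{v,j}(\zeta)-\mathbb 1[u=v]\,\Gamma^\otimes(z,\zeta)\Big).$$

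The summands are independent and centered. By the Marcinkiewicz–Zygmund inequality, for every $q\ge2$, the values of $Q$ have $L^q$ norm at most $C_q$. Its increments over distance $d$ have $L^q$ norm at most $C_qd^{1/2}$. These bounds are uniform in $N$.

Kolmogorov's theorem then gives $E\sup|Q|^q\le C_q'$ for large $q$. Hence $\Pr(\sup|Q|>N^{1/6})\le C_q'N^{-q/6}$. By a union bound and Borel–Cantelli, almost surely
$$N^{-1/2}\sup|Q|=O(N^{-1/3})=O(h^{1/6}) \tag{6}$$
for all $r$, all blocks and all $u,v$. The rest of the proof is deterministic.

*Step 2: linearization.* If $\tau$ is in the same block as window $j$, then
$$\Delta_j(\Psi\circ b)=D\Psi(b^\tau)\Delta_jb+O(h^{m+\beta}N^{-\beta}). \tag{7}$$
For $m=0$, this follows from the mean value theorem.

For $m\ge1$ and any $C^m$ function $F$, the difference $\Delta_jF$ is $h^m$ times a fixed average of $F^{(m)}(a+h)-F^{(m)}(a)$ over points $a$ in the window. By the chain rule, $(\Psi\circ b)^{(m)}$ is $D\Psi(b)b^{(m)}$ plus a Lipschitz function. Its increment therefore equals $D\Psi(b^\tau)$ applied to the increment of $b^{(m)}$, with error $O(h+h^\beta/N)$. This gives (7).

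*Step 3: conclusion.* On a block containing $\tau$, define
$$\mathcal LF=\frac1N\sum_j\xi_{v,j}(\zeta)\,c_mh^{-m-1/2}\Delta_jF .$$
Hölder continuity gives $|\xi_{v,j}|=O(h^{\beta-1/2})$. Write $\varepsilon=\sup|\Psi\circ b|\le1$. We have three estimates:

- $\mathcal L(\Psi\circ b)=O(\varepsilon h^{-m-1})$, directly from the definition.
- $\mathcal L(\Psi\circ b)=D\Psi(b^\tau)\mathcal Lb+O(h^{1/8})$, by (7), because $h^{2\beta-1}N^{-\beta}=O(h^{1/8})$.
- $\mathcal Lb=\kappa_{v,\zeta}+O(h^{1/6})$, by (6).

Hence $|D\Psi(b^\tau)\kappa_{v,\zeta}|=O(\varepsilon h^{-m-1}+h^{1/8})$. Choose $h\asymp\varepsilon^{8/(8m+9)}$, or let $h\to0$ if $\varepsilon=0$. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1

**Part 1.** Let $(q_i)$ be a rival and put $\delta_i=\log(q_i/p_i)$. After adding a constant to $\delta_S$, we have
$$\sum_{i\in\mathbf V\cup\{S\}}\delta_i=0\quad\text{almost everywhere.} \tag{8}$$
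Thus $\prod_{v\in\mathbf V}q_v=R\prod_{v\in\mathbf V}p_v$, where $R=e^{-\delta_S}$ depends only on $x_{\mathbf A}$. Let $\mathbf K=\{v\in\mathbf V:\delta_v\ne0\}$. By Lemma 1, it suffices to show that $\mathbf K$ is admissible.

*Condition (A1).* If $v$ has no child in $\mathbf K\cup\{S\}$, then $x_v$ occurs in no other nonzero term of (8). So $\delta_v$ does not depend on $x_v$, and normalization gives $\delta_v=0$. This step uses neither richness nor continuity.

*Condition (A2).* Suppose that $v$ violates (A2). Choose $t\in Pa(v)\setminus\mathbf A$, and let $\mathbf U=Anc(v)\setminus\{v\}$. By acyclicity, any $u\in\mathbf U$ with $Pa(v)\subseteq Fa(u)$ is a parent of $v$, and so it has $\delta_u=0$. Hence each $\delta_u$ with $u\in\mathbf U$ is independent of at least one coordinate in $Pa(v)$.

For $\pi\in\mathcal K_t$, let $p_u^\pi=\pi_u$ if $u\in Ch(t)$, and $p_u^\pi=p_u$ otherwise. For $z\in I^{\mathbf U\setminus t}$, define
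$$H(\pi,z,x_v)=\int R\prod_{u\in\mathbf V\setminus\mathbf U}p^\pi_u\;dx_{\mathbf V\setminus Anc(v)},\qquad G(\pi,z)=\int H\,dx_v .$$
Because $t\notin\mathbf A$, these expressions do not involve $x_t$. The function $R$ is integrable, since the $p_u$ are bounded below. So $G(\cdot,z)$ is a positive polynomial functional for almost every $z$.

Marginalizing the rival to the ancestral sets $\mathbf U$ and $Anc(v)$ gives, almost everywhere,
$$\log G(p^\tau,z)=\sum_{u\in\mathbf U}\delta_u(z,\tau),\qquad \frac{H(p^\tau,z,x_v)}{G(p^\tau,z)}=q_v(x_v\mid z,\tau). \tag{9}$$

Take two points $z^0,z^1\in I^{\mathbf U\setminus t}$. For $\sigma\in\{0,1\}^{Pa(v)\setminus t}$, let $z^\sigma$ take each coordinate $j\in Pa(v)\setminus t$ from $z^{\sigma_j}$, and its other coordinates from $z^0$. Put
$$\Lambda(\pi)=\sum_\sigma(-1)^{|\sigma|}\log G(\pi,z^\sigma).$$
By (9), $\Lambda(p^\tau)-\Lambda(p^{\tau'})$ is a mixed difference of $\sum_{u\in\mathbf U}\delta_u$ in all the coordinates of $Pa(v)$. It therefore vanishes almost everywhere. By continuity in $\tau$, for almost every $(z^0,z^1)$, the function $\Lambda$ equals a constant $\log c$ on the whole curve.

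Thus the polynomial functional
$$\prod_{|\sigma|\text{ even}}G(\cdot,z^\sigma)-c\prod_{|\sigma|\text{ odd}}G(\cdot,z^\sigma)$$
vanishes on the curve. By richness, $\Lambda$ is constant on $\mathcal K_t$.

Starting at $\pi=p^\tau$, replace $\pi_v$ by the normalization of $\pi_ve^{\lambda f}$, where $f$ is continuous on $I^{Fa(v)\setminus t}$. Then
$$\frac{d\Lambda}{d\lambda}\Big|_{\lambda=0}=\sum_\sigma(-1)^{|\sigma|}\int f(x_v,z^\sigma)\left[\frac{H(p^\tau,z^\sigma,x_v)}{G(p^\tau,z^\sigma)}-p_v(x_v\mid z^\sigma,\tau)\right]dx_v , \tag{10}$$
and this derivative is zero.

For almost every pair $(z^0,z^1)$, the points $z^\sigma$ have distinct projections to $Pa(v)\setminus t$. We can then choose $f(\cdot,z^0)$ to be any continuous function while $f$ vanishes at the other $z^\sigma$. By (9), $q_v=p_v$ almost everywhere. So $v\notin\mathbf K$, and $\mathbf K$ is admissible.

**Part 2, category.** Fix $t$. Let $\pi^1,\pi^2,\dots$ be uniformly dense in $\mathcal K_t$ and have polynomial components. Let $\mathcal F_{j,L}\subseteq\mathcal M^m$ consist of the models for which some polynomial functional $\Phi$

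- has degree at most $L$ and measures of total variation at most $L$ altogether,
- vanishes on the curve $p^\tau$, and
- satisfies $\Phi(\pi^j)=1$.

Every model that fails richness at $t$ lies in some $\mathcal F_{j,L}$. Each of these sets is closed, by weak-* compactness of bounded sets of measures. It remains to show that it has empty interior.

Start from any polynomial model. Its curve and $\pi^j$ lie in a finite-dimensional affine space $\mathcal A$ of normalized polynomial tuples. Let $d$ be the dimension of the space of polynomials of degree at most $L$ on $\mathcal A$.

Choose distinct $\tau_1,\dots,\tau_d\in I$. Then choose $a_i\in\mathcal A$ arbitrarily close to $p^{\tau_i}$ so that no nonzero polynomial of degree at most $L$ vanishes at all the $a_i$. This is possible because the interpolation determinant is a nonzero polynomial in $(a_1,\dots,a_d)$.

Add $\sum_i\ell_i(x_t)(a_i-p^{\tau_i})$ to the mechanisms of the children of $t$, where the $\ell_i$ are the Lagrange polynomials for the $\tau_i$. The new model is arbitrarily close to the old one, and its curve passes through every $a_i$. Any $\Phi$ of degree at most $L$ that vanishes on this curve vanishes on $\mathcal A$, and hence at $\pi^j$. So the new model is outside $\mathcal F_{j,L}$. The rich models are therefore residual.

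**Part 2, probability.** Work on the event of Lemma 5, and let $\Phi$ vanish on the curve $p^\tau$. Let $\Psi$ be its composition with the surjection $\mathcal E\to\mathcal K_t$ given by (1). Then $\Psi$ is smooth, its derivatives are bounded on bounded sets, and it is real analytic along every line.

After rescaling $\Psi$, Lemma 5 shows that $D\Psi(\cdot)\kappa_{v,\zeta}$ also vanishes on the curve. By induction, so do all iterated derivatives in these directions. Analyticity gives $\Psi(b^0+\kappa)=0$ for every $\kappa$ in their linear span.

This span is dense in the product of the RKHSs, which contains all polynomial tuples. It is therefore dense in $\mathcal E$. Hence $\Psi=0$, and $\Phi$ vanishes on $\mathcal K_t$. ∎

### C.2 Proof of Theorem 2

**Sufficiency.** Suppose that a rival changes only factors in $\mathbf K\cup\{S\}$ and that $\mathbf K$ does not leak. By (8),
$$\sum_{i\in\mathbf D}\delta_i=\sum_{i\in(\mathbf K\cup\{S\})\cap\mathbf D}\delta_i=-\sum_{o\in(\mathbf K\cup\{S\})\setminus\mathbf D}\delta_o . \tag{11}$$
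The last two sums share only variables in $\mathbf X\cup\mathbf Z$. Their common value is therefore a function of those variables alone. By (4), the rival has the same $\theta$.

At any model, the changed mechanisms satisfy (A1), so they lie in $Anc(S)$. This proves (a). At a rich model, they lie in $\mathbf B$ by Theorem 1. This proves the first claim of (b).

**Necessity.** The density claim in (b) follows from Lemmas 2 and 4.

For (c), Lemma 2 gives a perfect path with a crossing. Fix the model $M_*$ and the functions $h_0,\varphi$ that Lemma 4 provides for it. For any $M\in\mathcal M^0$, define $h_1,\dots,h_{k+1}$ by (2), and define a rival $M'$ by (3). Put
$$\Theta(M)=E_{M'}\varphi-E_M\varphi .$$
The effect is unidentified wherever $\Theta\ne0$, and $\Theta(M_*)\ne0$.

Regard $\Theta$ as a function of the fields $b$ in (1). It is built from exponentials, products, integrals, and division by positive continuous functions. So it is continuous in the supremum norm and real analytic along every line. On the line from any model to $M_*$, its zeros are isolated. Hence $\{\Theta\ne0\}$ is open and dense in $\mathcal M^m$.

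For the probability statement, note that for every $b$ there is a tuple $f$ of polynomials with rational coefficients such that $\Theta(b+f)\ne0$. For fixed $f\ne0$, the set
$$\{b:\Theta(b)=0,\ \Theta(b+f)\ne0\}$$
meets every line parallel to $f$ in a countable set. Since $f$ lies in the RKHS, we can write $b=\lambda f+b'$, where $\lambda$ is a nondegenerate Gaussian variable independent of $b'$. So this set is null. A countable union over $f$ gives $\Pi_m(\Theta=0)=0$. ∎

### C.3 Proof of Theorem 3

Let $\mathcal H_L$ be the set of models whose factors take values in $[1/L,L]$ and are $\tfrac13$-Hölder with constant $L$. Almost every $M$ lies in some $\mathcal H_L$ and satisfies Lemma 5 for every $t$. Fix such $M$ and $L$. Below, constants may depend on them, while exponents depend only on $m$ and $|\mathbf V|$.

**Stability.** Suppose that $M'=(q_i)\in\mathcal H_L$ has a selected density within $\varepsilon\le1$ of $P^s$ in the supremum norm. Then $R$ is bounded above and away from zero, and (8) and (9) hold everywhere with errors $O(\varepsilon)$.

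Starting from $\mathbf V$, repeatedly delete a vertex that violates (A1) or (A2) in the remaining set. By Lemma 1, the process ends at $\mathbf B$. We show by induction that $\delta_v$ is bounded by a constant times a positive power of $\varepsilon$ for each deleted $v$. Suppose that $\delta_u=O(\eta)$ for all earlier deletions, where $\eta\ge\varepsilon$ is such a power.

If $v$ violates (A1), then (8) shows that the oscillation of $\delta_v$ in $x_v$ is $O(\eta)$. Normalization gives $\delta_v=O(\eta)$.

If $v$ violates (A2), use the notation of C.1. For arbitrary $z^0$, choose $z^1$ at distance $\tfrac12$ from it in every coordinate. The function $\Lambda-\Lambda(p^0)$ is $O(\eta)$ on the curve. As a function on $\mathcal E$, its derivatives are bounded on bounded sets, uniformly in $M'$, $z^0$ and $z^1$.

Put $\alpha=1/(8m+9)$, and let $w^\sigma$ be the projection of $z^\sigma$ to $Pa(v)\setminus t$. Lemma 5, together with (9) and (10), gives
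$$\sum_\sigma(-1)^{|\sigma|}\,\Gamma^\otimes(w^\sigma,w)\int\Gamma(x,a)\,(q_v-p_v)(x\mid w^\sigma,\tau)\,dx=O(\eta^\alpha)$$
uniformly in $a$, $w$ and $\tau$.

The matrix $\big(\Gamma^\otimes(w^\sigma,w^{\sigma'})\big)$ is positive definite, because the RKHS contains all polynomials. By compactness, its inverse is bounded uniformly in $z^0$. Hence $g=(q_v-p_v)(\cdot\mid w^0,\tau)$ satisfies
$$\sup_a\Big|\int\Gamma(x,a)g(x)\,dx\Big|=O(\eta^\alpha).$$

For $f$ in the RKHS of $\Gamma$, the Cauchy–Schwarz inequality now gives
$$\Big|\int fg\Big|\le\|f\|_\Gamma\Big(\iint\Gamma(x,a)g(x)g(a)\,dx\,da\Big)^{1/2}=O\big(\|f\|_\Gamma\,\eta^{\alpha/2}\big).$$
Take $f$ to be a rescaled smooth probability density on any subinterval of length $\rho$, so that $\|f\|_\Gamma=O(\rho^{-m-2})$. Since $g$ is Hölder,
$$\|g\|_\infty=O\big(\rho^{1/3}+\rho^{-m-2}\eta^{\alpha/2}\big).$$
Balancing the two terms bounds $g$, and hence $\delta_v$, by a constant times a positive power of $\eta$. This completes the induction.

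Equation (11) now holds for $\mathbf K=\mathbf B$ up to $O(\varepsilon^{\gamma'})$, for some $\gamma'>0$. So $\sum_{i\in\mathbf D}\delta_i$ is within $O(\varepsilon^{\gamma'})$ of a function of $x_{\mathbf X\cup\mathbf Z}$. By (4),
$$\|\theta(M')-\theta(M)\|_\infty=O(\varepsilon^{\gamma'}). \tag{12}$$

**The estimator.** Fix a countable, uniformly dense subset of $\mathcal H_{L'}$ for each positive integer $L'$. Say that a model *fits* if the distribution function of its sub-population is at uniform distance less than $n^{-1/3}$ from the empirical one. Take the smallest $L'$ for which a member of the dense subset fits, and let $\hat M$ be the first such member. Put $\hat\theta_n=\theta(\hat M)$, with an arbitrary value if no model fits.

For a sample of size $n$, the uniform error of the empirical distribution function exceeds $\lambda$ with probability at most $Ce^{-cn\lambda^2}$ (Kiefer 1961). So, almost surely, the true model fits for all large $n$. Then $\hat M\in\mathcal H_L$, and the two distribution functions differ by at most $2n^{-1/3}$.

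Averaging over cubes of side $\rho$ shows that the two selected densities differ by $O(\rho^{1/3}+\rho^{-|\mathbf V|}n^{-1/3})$. For a suitable $\rho$, this is a negative power of $n$. The rate follows from (12).

**No uniform consistency.** In classes (b) and (c), Lemmas 2 and 4 place two rivals with different effects in every nonempty open set. Their samples have the same law, so no estimator is consistent at both. ∎

### C.4 Proofs of the Corollaries

*Corollary 1.* The mechanism $p_v$ is the effect with $\mathbf X=Pa(v)$, $\mathbf Y=\{v\}$ and $\mathbf Z=\varnothing$. Here $\mathbf D=\{v\}$, so by (A1) the set $\mathbf B$ leaks exactly when $v\in\mathbf B$. For $P(\mathbf V)$ we have $\mathbf D=\mathbf V$. The last edge of any perfect path is then a leak, while the empty set never leaks. ∎

*Corollary 2.* A perfect path must have $v_0=W$ and $Pa(v_k)=\varnothing$. By induction from $v_k$ to $v_0$, each $Fa(v_j)$ is a clique contained in the path. So the path covers $Anc(W)$, and no vertex of $Anc(W)$ has non-adjacent parents. If some vertex does have them, it follows that $\mathbf B=\varnothing$. If none does, moving from $W$ repeatedly to the last parent gives a perfect path, so $\mathbf B=Anc(W)$. ∎

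*Corollary 3.* On a perfect path, $v_{j+1}=\mathrm{up}(v_j)$ for $j<k$. Steps 2 and 3 therefore compute $\mathbf B$, and Theorem 2 gives correctness. The inclusion tests in Step 1 take linear time in total if vertices with the same last parent are processed together, as in the test of Tarjan and Yannakakis (1984). The remaining steps are graph searches and scans of the families. ∎
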